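# The price of least squares in nonparametric function-on-scalar regression over convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study function-on-scalar regression, in which each subject contributes scalar predictors and a response curve. Most estimators, including those based on deep neural networks, minimize the squared error averaged over time. We determine how far this criterion can be from minimax optimality. Consider uniformly bounded convex classes that can be estimated at the rate $n^{-2s/(2s+1)}$ for all predictor distributions and all errors of bounded conditional variance. For errors with exponential tails and a common grid of $m\ge3$ points, we find the worst in-sample risk of least squares over these classes, up to logarithmic factors. It passes through three or four phases as $m$ grows. For fully observed curves it is of exact order $n^{-2s/(2s+4)}$, so least squares can quadruple the effective dimension but cannot do worse. If a rate $n^{-a}$, $0<a\le1$, is assumed only for Gaussian errors independent of the predictors, the sharp exponent for fully observed curves is $a/(6-a)$. In particular, least squares can converge at the rate $n^{-1/5}$ on a class with a parametric minimax rate. The lower bounds also hold for the prediction risk, and the upper bounds extend to it after a randomized modification of the estimator.

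## 1. Introduction

Many experiments record a whole curve for each subject, together with a few scalar characteristics. Function-on-scalar (FOS) regression describes such data by
$$
Y(t)=f^\circ(X,t)+\xi(t),\qquad 0\le t\le1,
$$
where $X$ is the vector of predictors and $\xi$ is an error process. The usual procedure is to choose a class of functions and minimize the squared residual, averaged over subjects and time.

Takeshita and Terada (2025) apply this criterion to deep ReLU networks and derive a convergence rate on anisotropic Besov spaces. They leave two theoretical questions open: what happens when the curves are observed discretely, and whether the method is minimax optimal. We study these questions for the criterion itself. Suppose that the class containing $f^\circ$ is known, so that there is no approximation error. How much can least squares lose against the best estimator, and how does the loss depend on the number of observation points?

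For scalar responses the picture is classical. If the metric entropy at scale $\delta$ is of order $\delta^{-1/s}$, the minimax rate is $n^{-2s/(2s+1)}$ (Yang and Barron, 1999; Rakhlin, Sridharan and Tsybakov, 2017). Li and Neykov (2026) give an entropy characterization under finite-variance errors. Under uniform or bracketing entropy conditions, least squares attains the minimax rate when $s>1/2$, and its rate can deteriorate to $n^{-s}$ when $s<1/2$ (Birgé and Massart, 1993). Further failures are known in the Gaussian sequence model (Chatterjee, 2014; Prasadan and Neykov, 2024), in convex regression (Kur et al., 2020) and in constrained linear regression (Vaškevičius and Zhivotovskiy, 2020).

For functional responses, the known results are favorable. Pooled least squares, suitably regularized, is rate optimal for mean estimation (Cai and Yuan, 2011) and linear FOS regression (Reimherr, Sriperumbudur and Kang, 2019). It is nearly optimal for network estimators with repeated measurements (Yan and Yao, 2023). Park and Muandet (2023) develop entropy bounds for Hilbert-space-valued classes. We are not aware of a result that compares least squares with the minimax risk over general classes of curve-valued functions.

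We give a sharp comparison for bounded convex classes. Our benchmark is the minimax risk over all predictor distributions and all errors of bounded conditional variance. If this benchmark is $n^{-2s/(2s+1)}$ with $s>1/2$, least squares is nearly optimal in sample when the number $m$ of grid points is bounded. Once $m$ grows polynomially, least squares can be polynomially suboptimal, however large $s$ is. The loss stops growing at the rate $n^{-2s/(2s+4)}$, and we determine every intermediate exponent.

The reason for the loss is that one part of a curve can reveal how the predictors act on another part. A good estimator uses this information, whereas least squares can override it in order to fit noise. To bound the loss, we show that any large overfit yields a subproblem that is hard for every estimator. No entropy or smoothness assumption is needed.

Section 2 describes the model, and Section 3 states the main results. Section 4 shows that three restrictions in the upper bounds are necessary, and Section 5 discusses what remains open. The proofs are in Appendix A.

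**Notation**

Write $[N]=\{1,\dots,N\}$. For finite $m$, let $H_m=\mathbb R^m$ with $\|y\|^2=m^{-1}\sum_jy_j^2$, and let $H_\infty=L^2([0,1])$. The Euclidean and maximum norms of a vector are $|\cdot|_2$ and $|\cdot|_\infty$. For an $H_m$-valued function $f$, put
$$
\|f\|_P^2=\int\|f(x)\|^2\,dP(x),\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n\|f(X_i)\|^2 .
$$
The positive constants $c,C$ may change from line to line. They depend only on the parameters $s,a,A,K$ introduced below.

## 2. FOS model and the least-squares estimator

The curves are recorded either on a common grid of $m$ points or continuously, in which case $m=\infty$. We regard $f(x)=f(x,\cdot)$ as an element of $H_m$, so errors are measured on the observation grid. The data are independent copies $(X_i,Y_i)$, $i\in[n]$, of
$$
Y=f^\circ(X)+\xi,\qquad E[\xi\mid X]=0,\tag{1}
$$
where $X$ has distribution $P$ on $[0,1]^d$.

A *convex model* is a convex class $\mathcal F$ of measurable maps $[0,1]^d\to H_m$ with $|f(x,t)|\le1$. For measurability, we assume that it has a countable subclass that is dense under pointwise convergence. Bounded Hölder balls, bounded additive models and convex hulls of clipped network classes are examples.

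The least-squares estimator is
$$
\hat f_n\in\operatorname*{argmin}_{f\in\mathcal F}\frac1n\sum_{i=1}^n\|Y_i-f(X_i)\|^2 .\tag{2}
$$
Its fitted values are the projection of $(Y_i)_i$ onto the closure of $\{(f(X_i))_i:f\in\mathcal F\}$. We use this projection as the definition when the minimum is not attained. We call $E\|\hat f_n-f^\circ\|_n^2$ the *in-sample risk* and $E\|\hat f_n-f^\circ\|_P^2$ the *prediction risk*.

The minimax risk for $k$ subjects is
$$
R_k(\mathcal F)=\inf_{\tilde f}\sup E\|\tilde f-f^\circ\|_P^2 .
$$
The supremum is over all $f^\circ\in\mathcal F$, all $P$, and all errors in (1) with $E[\|\xi\|^2\mid X]\le1$. The estimator may be randomized, and it knows neither $P$ nor the error distribution. Our main assumption is that, for some $s,A>0$,
$$
R_k(\mathcal F)\le Ak^{-2s/(2s+1)}\qquad\text{for all }k\ge1.\tag{M}
$$
The familiar rate $k^{-2\beta/(2\beta+d)}$ corresponds to $s=\beta/d$. When bounding the risk of (2) from above, we also assume that the actual error satisfies
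$$
E[\exp(\|\xi\|/K)\mid X]\le2.\tag{T}
$$
This allows arbitrary dependence within a curve, as well as heteroscedasticity.

## 3. Theoretical properties of the least-squares estimator

For $n\ge2$ and finite $m$, let $\psi=\psi_s(n,m)$ be the unique solution in $(0,1)$ of
$$
n\psi^2=\max_{\psi\le\gamma\le\rho\le\sqrt\psi}\ \min\bigl\{m\gamma^2\rho^{-1/s},\ \rho^2\gamma^{-2/s}\bigr\}.\tag{3}
$$
Appendix A.6 shows that $\psi\ge1/n$ and that $\psi$ is the minimum of the following terms.

| Range of $s$ | Terms, from sparse to dense grids |
|---|---|
| $s\ge1/\sqrt2$ | $(m/n)^{\frac{2s}{2s+1}},\quad (m/n^{s+1})^{\frac{2s}{2s^2+4s+1}},\quad n^{-\frac s{s+2}}$ |
| $1/2<s<1/\sqrt2$ | $(m/n)^{\frac{2s}{2s+1}},\quad m^{1-s}n^{-\frac12},\quad (m^{2s}/n^{2s+1})^{\frac s{2s+2}},\quad n^{-\frac s{s+2}}$ |
| $s\le1/2$ | $(m/n)^s,\quad (m^{2s}/n^{2s+1})^{\frac s{2s+2}},\quad n^{-\frac s{s+2}}$ |

A *rank-one Gaussian error* is an error $\xi=Zu$, where $u$ is a fixed unit vector and $Z\sim N(0,1)$ is independent of $X$. It satisfies (T) with $K=2$.

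**Theorem 3.1.** *Let $s>0$ and $m<\infty$.*

*(a) If a convex model satisfies (M), $f^\circ\in\mathcal F$, and (T) holds, then for every $P$ and $n\ge3$,*
$$
E\|\hat f_n-f^\circ\|_n^2\le C\,\psi_s(n,m)(\log n)^{12}.
$$

*(b) For every $n\ge n_0(s)$ and $m\ge3$, there is a convex model that satisfies (M) with $A=1$ and has the following property. For uniform $X$, $f^\circ=0$ and a suitable rank-one Gaussian error, every minimizer in (2) has in-sample and prediction risks of at least*
$$
\psi_s(n,m)(\log n)^{-15-6s}.
$$

For example, take $s=1$, so that the benchmark is $n^{-2/3}$. Up to logarithms, the worst risk of least squares is

- $(m/n)^{2/3}$ for $m\le n^{1/4}$;
- $(m/n^2)^{2/7}$ for $n^{1/4}\le m\le n^{5/6}$;
- $n^{-1/3}$ for $m\ge n^{5/6}$.

In the first phase, least squares can behave as though only $n/m$ subjects had been observed. For bounded $m$, the table returns the scalar rates $n^{-2s/(2s+1)}$ and $n^{-s}$.

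The model in part (b) depends on $n$ and $m$. For fully observed curves, a single model works for all $n$ and the logarithms disappear.

**Theorem 3.2.** *Let $s>0$ and $m=\infty$.*

*(a) If a convex model satisfies (M), $f^\circ\in\mathcal F$, and (T) holds, then for every $P$ and $n$,*
$$
E\|\hat f_n-f^\circ\|_n^2\le Cn^{-2s/(2s+4)}.
$$

*(b) There is a convex model of continuous curves that satisfies (M) for some $A$ and has the following property. For every $n\ge2$, uniform $X$, $f^\circ=0$ and a continuous rank-one Gaussian error depending on $n$, both risks of $\hat f_n$ are at least $cn^{-2s/(2s+4)}$.*

Thus a minimax rate $n^{-2\beta/(2\beta+d)}$ guarantees the rate $n^{-2\beta/(2\beta+4d)}$ for least squares, and the factor 4 cannot be lowered.

Condition (M) covers errors whose covariance changes with the predictors. One may instead know the minimax rate only in the homoscedastic Gaussian model. Let $R_k^G(\mathcal F)$ be defined like $R_k(\mathcal F)$, with $\xi$ restricted to be Gaussian and independent of $X$. Consider the condition
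$$
R_k^G(\mathcal F)\le Ak^{-a}\qquad\text{for all }k\ge1.\tag{G}
$$

**Theorem 3.3.** *Let $0<a\le1$ and $m=\infty$.*

*(a) If a convex model satisfies (G), $f^\circ\in\mathcal F$, and (T) holds, then for every $P$ and $n$,*
$$
E\|\hat f_n-f^\circ\|_n^2\le Cn^{-a/(6-a)}.
$$

*(b) There is a convex model of continuous curves that satisfies (G) for some $A$ and has the following property. For every $n\ge2$, there are a distribution $P$ and a continuous rank-one Gaussian error for which, at $f^\circ=0$, both risks of $\hat f_n$ are at least $cn^{-a/(6-a)}$.*

A small modification turns the upper bounds into prediction bounds. Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $\{0,2\}$. To predict at $x$, apply (2) to the $n+1$ pairs
$$
(X_1,\omega_1Y_1),\ \dots,\ (X_n,\omega_nY_n),\ (x,0),
$$
and let $\tilde f_n(x)$ be the last fitted value.

**Corollary 3.4.** *Under the respective assumptions, parts (a) of Theorems 3.1–3.3 also hold with $E\|\tilde f_n-f^\circ\|_P^2$ on the left-hand side.*

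## 4. Examples

The following examples show that the upper bounds fail if any of three restrictions is dropped. In each, $d=1$, $m=\infty$, and least squares is evaluated under uniform $X$. The symbols $e_g$ and $e_S$ denote distinct members of the system $\{\sqrt2\cos(\pi jt)\}_{j\ge1}$.

**Example 1: convexity.** Let $f_g(x,t)=g(x)/2+e_g(t)/4$, where $g$ ranges over the $\{\pm1\}$-valued dyadic step functions. The nonconstant part of the mean response identifies $g$ with error probability $O(1/k)$, so $R_k=O(1/k)$.

Now take $g^\circ\equiv1$ and $\xi(t)\equiv Z$. Matching the signs of $1/2+Z_i$ lowers the criterion by approximately $2E[(1/2+Z)_-]>0.39$, whereas changing $e_g$ raises it by only $1/8$. Least squares therefore fits a fixed proportion of the signs incorrectly and is inconsistent.

**Example 2: uniformity in $P$.** Let $f_g(x,t)=g(t)-g(x)$, where $g$ is continuous and $|g|\le1/2$. Under uniform $X$, the estimator $\bar Y(t)-\bar Y(x)$ has prediction risk at most $4/n$.

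Now take $f^\circ=0$ and $\xi(t)\equiv Z$. Narrow spikes in $g$ bring the fitted curves arbitrarily close to the constants $\operatorname{sign}(Z_i)/2$. This lowers the criterion by $n^{-1}\sum_i|Z_i|-1/4$, which has a positive limit. By the Cauchy–Schwarz inequality, $\|\hat f_n\|_n$ does not tend to zero. Hence a minimax rate at one distribution $P$ does not control least squares at that $P$.

**Example 3: prediction without modification.** Let $\mathcal F$ be the convex hull of $0$ and the functions $1_S(x)e_S(t)/\sqrt2$, where $S$ ranges over finite unions of dyadic intervals. Lemma A.4 below, applied with
$$
T(x)y=\sum_{S:\,P(S)\ge k^{-1/2}}\frac{1_S(x)\langle y,e_S\rangle}{P(S)}\,1_Se_S,
$$
gives $R_k\le16k^{-1/2}$. If $f^\circ=0$ and $\xi=0$, however, every $S$ that avoids the sample gives a minimizer in (2). Some of these minimizers have prediction error at least $1/4$.

## 5. Discussion

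For bounded convex models, we have determined the worst in-sample rate of least squares that is compatible with a given distribution-free minimax rate. A fast minimax rate makes least squares nearly optimal for scalar responses, but it does not do so for densely observed curves. Optimality proofs in FOS regression must therefore use more of the structure of the class.

These are worst-case results over classes, and least squares may well be optimal on a particular smoothness class. They also do not apply directly to a nonconvex class of networks of fixed size. The exact logarithmic factors in Theorem 3.1 remain open, as does its analogue under (G) or for subject-specific grids.

## Appendix A: Proofs

We write $p=1/s$ unless stated otherwise, so the rate in (M) is $k^{-2/(2+p)}$.

### A.1. Proof of Theorem 3.1(a)

The following key lemma limits the number of points at which members of $\mathcal F$ can follow independent signs. It is proved in Appendix A.5.

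**Lemma A.1.** *Let $\mathcal F$ be a convex model, let $x_1,\dots,x_N$ be points, possibly repeated, and let $f_\varepsilon\in\mathcal F$ for each $\varepsilon\in\{\pm1\}^N$. With $\varepsilon$ uniform, define*
$$
\mathcal E=\sum_jE\|f_\varepsilon(x_j)-Ef_\varepsilon(x_j)\|^2,\qquad J_\gamma=\{j:\|E[\varepsilon_jf_\varepsilon(x_j)]\|\ge\gamma\}.
$$
*Then, for $0<\gamma\le1$,*
$$
|J_\gamma|\le C\gamma^{-1-p}\sqrt{\mathcal E},
$$
*where $p=1/s$ under (M) and $p=3/a-1$ under (G).*

A set $T\subset\mathbb R^N$ *$\alpha$-shatters* $J\subset[N]$ if there are levels $b_j$ such that, for each sign vector $\varepsilon$, some $t\in T$ has $\varepsilon_j(t_j-b_j)\ge\alpha$ for all $j\in J$. Let $\mathrm{fat}_\alpha(T)$ be the largest size of such a set. Let $\mathcal N(\gamma,T)$ be the covering number in the norm $N^{-1/2}|\cdot|_2$. We use two known results.

**Lemma A.2.** *(i) (Alon et al., 1997, Lemma 3.5.) If $T\subset[-1,1]^N$ and $0<\alpha\le1$, the logarithm of the $\alpha$-covering number of $T$ in $|\cdot|_\infty$ is at most $C(1+\mathrm{fat}_{\alpha/4}(T))\log^2(2N/\alpha)$.*

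*(ii) (Dudley's bound and the Khintchine–Kahane inequality; see Ledoux and Talagrand, 1991.) If $N^{-1/2}|t|_2\le r$ on $T$ and $0<\delta\le r$, then*
$$
\Bigl(E\sup_{t\in T}\Bigl|\frac1N\sum_i\varepsilon_it_i\Bigr|^2\Bigr)^{1/2}\le C\delta+\frac C{\sqrt N}\int_\delta^r\sqrt{1+\log\mathcal N(\gamma,T)}\,d\gamma .
$$

Fix design points $x_1,\dots,x_n$ and vectors $u_i$ with $\|u_i\|\le1$. For $f_0\in\mathcal F$, put
$$
t_f=(\langle u_i,f(x_i)\rangle)_{i\le n},\qquad T(f_0,\rho)=\{t_f:f\in\mathcal F,\ \|f-f_0\|_n\le\rho\}.
$$

**Lemma A.3.** *Assume (M), and let $1/n\le\gamma\le\rho\le1$.*

*(i) The class $\mathcal F$ is covered by at most $\exp(Cm\rho^{-p})$ balls of $\|\cdot\|_n$-radius $\rho$ with centers in $\mathcal F$.*

*(ii) We have $\log\mathcal N(\gamma,T(f_0,\rho))\le C(\log n)^8\rho^2\gamma^{-2-2p}$.*

*Proof.* (i) Let $\delta\le2$, and consider $M$ members of $\mathcal F$ that are $\delta$-separated and lie in a ball of radius $2\delta$. Take $P$ to be the empirical distribution of the $x_i$ and $\xi\sim N(0,I_m)$, so that $E\|\xi\|^2=1$.

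By (M), some $k\le C\delta^{-2-p}$ has $R_k<\delta^2/8$. By Markov's inequality, the $M$ functions can then be distinguished from $k$ observations with error probability at most $1/2$. Their pairwise Kullback–Leibler divergences are at most $8km\delta^2$. Fano's inequality gives $\log M\le Cm\delta^{-p}$. Summing this bound over the scales $\delta=\rho,2\rho,4\rho,\dots$ below 2 proves (i).

(ii) We use random extraction of coordinates, as in Mendelson and Vershynin (2003), at several scales simultaneously. Take $M\ge2$ functions in the ball whose vectors $t_f$ are $\gamma$-separated. Let $\mathcal A$ consist of the numbers $2^l\gamma/2$, $l\ge0$, that are less than 2. Put $L=|\mathcal A|\le C\log n$.

A difference $\Delta$ of two of these vectors satisfies
$$
\gamma^2\le\frac{\gamma^2}4+\sum_{\alpha\in\mathcal A}\frac{4\alpha^2}n\,\#\{i:|\Delta_i|>\alpha\}.
$$
Hence, for some $\alpha\in\mathcal A$, at least $n\gamma^2/(6L\alpha^2)$ coordinates have $|\Delta_i|>\alpha$.

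For each $\alpha$, form $S_\alpha\subset[n]$ by retaining each index independently with probability
$$
q_\alpha=\min\{1,\ 18L\alpha^2\log M/(n\gamma^2)\}.
$$
A given pair differs by more than $\alpha$ somewhere on $S_\alpha$, for some $\alpha$, except with probability at most $M^{-3}$. Thus all pairs do so with probability at least $3/4$.

Call one of the $M$ functions *regular* if
$$
\sum_{i\in S_\alpha}\|f(x_i)-f_0(x_i)\|^2\le4Lq_\alpha n\rho^2\qquad\text{for all }\alpha\in\mathcal A.
$$
By Markov's inequality, each function is regular with probability at least $3/4$. Hence at least $M/2$ are regular with probability at least $1/2$. Fix sets $S_\alpha$ for which both events occur.

Suppose that the vectors of the regular functions $(\alpha/8)$-shatter $J\subset S_\alpha$. The shattering functions satisfy $\|E[\varepsilon_jf_\varepsilon(x_j)]\|\ge\alpha/8$ on $J$, and their total variance on $J$ is at most $4Lq_\alpha n\rho^2$. Since $\alpha\ge\gamma/2$, Lemma A.1 gives
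$$
|J|\le CL\rho\gamma^{-1-p}\sqrt{\log M}.
$$

Cover the restrictions of these vectors to $S_\alpha$ at radius $\alpha/2$, using Lemma A.2(i). No two regular functions share a ball for every $\alpha$. Therefore
$$
\log(M/2)\le CL(\log n)^2\bigl(1+L\rho\gamma^{-1-p}\sqrt{\log M}\bigr).
$$
Since $\rho\gamma^{-1-p}\ge1$, this proves (ii). ∎

*Proof of Theorem 3.1(a).* Let $r=\sqrt\psi$ and $\gamma\in[\psi,r]$. On $\rho\in[\gamma,r]$, the function $m\rho^{-p}$ decreases and $\rho^2\gamma^{-2-2p}$ increases. We cover $T(f^\circ,r)$ in one of three ways.

- If the first function is smaller throughout, use Lemma A.3(i) at radius $\gamma$.
- If the second is smaller throughout, use Lemma A.3(ii) with $\rho=r$.
- Otherwise, use (i) at the crossing point $\rho$, and then use (ii) within each ball.

In each case, (3) gives
$$
1+\log\mathcal N(\gamma,T(f^\circ,r))\le C(\log n)^8\,n\psi^2/\gamma^2,
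$$
where we also used $\gamma^2\le\psi\le n\psi^2$.

Write $\mathcal H=\mathcal F-f^\circ$ and $G(h)=n^{-1}\sum_i\varepsilon_i\langle u_i,h(x_i)\rangle$. Let $G_r$ be the supremum of $|G(h)|$ over $h\in\mathcal H$ with $\|h\|_n\le r$. Lemma A.2(ii) gives $(EG_r^2)^{1/2}\le C\psi(\log n)^5$. Since $\mathcal H$ is convex and contains zero,
$$
E\sup_{h\in\mathcal H}\{G(h)-\|h\|_n^2\}\le E\Bigl[G_r+\frac{G_r^2}{4r^2}\Bigr]\le C\psi(\log n)^{10}.\tag{4}
$$

We finish with the offset argument of Liang, Rakhlin and Sridharan (2015). The error $\hat h=\hat f_n-f^\circ$ satisfies $\|\hat h\|_n^2\le2n^{-1}\sum_i\langle\xi_i,\hat h(X_i)\rangle$. Let $\zeta_i=\xi_i-\xi_i'$, where $\xi_i'$ is an independent copy of $\xi_i$ given $X_i$. Jensen's inequality and symmetry give
$$
E\|\hat h\|_n^2\le E\sup_{h\in\mathcal H}\Bigl\{\frac4n\sum_i\varepsilon_i\langle\zeta_i,h(X_i)\rangle-\|h\|_n^2\Bigr\}.\tag{5}
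$$
Put $U=\max\{1,4\max_i\|\zeta_i\|\}$ and $u_i=4\zeta_i/U$. The expression in braces equals $U^2\{G(h/U)-\|h/U\|_n^2\}$, and $h/U\in\mathcal H$. Apply (4) conditionally on $(X_i,\zeta_i)_i$. The result follows because (T) implies $EU^2\le C(\log n)^2$. ∎

### A.2. Proof of Corollary 3.4

We use a leave-one-out argument in the spirit of Haussler, Littlestone and Warmuth (1994). Add an independent triple $(X_{n+1},Y_{n+1},\omega_{n+1})$. Apply any permutation-equivariant fitting rule to $(X_i,\omega_iY_i)_{i\le n+1}$, and let $D_i$ be its squared error at $X_i$. By exchangeability,
$$
E[D_{n+1}\mid\omega_{n+1}=0]\le2ED_{n+1}=\frac2{n+1}\sum_iED_i.\tag{6}
$$
For least squares, the left-hand side is the prediction risk of $\tilde f_n$. The new error $\omega Y-f^\circ(X)$ is conditionally centered and has norm at most $2\|\xi\|+1$. It therefore satisfies (T) with a larger constant, and the corollary follows from the in-sample bounds. ∎

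The same argument helps to verify (M). Given $P$, a *linear rule* is a family of linear maps $T(x):H_m\to L^2(P;H_m)$. Define its cost at sample size $k$ by
$$
\sup_{f\in\mathcal F}\|E_P[T(X)f(X)]-f\|_P^2+\frac1kE_P\|T(X)\|_{\mathrm{op}}^2 .
$$

**Lemma A.4.** *If every finitely supported $P$ admits a linear rule of cost at most $c_k$ at sample size $k$, then $R_k(\mathcal F)\le8c_{k+1}$.*

*Proof.* Use the rule for the empirical distribution of $X_1,\dots,X_{k+1}$, and fit $(k+1)^{-1}\sum_iT(X_i)\omega_iY_i$. We have $E[\omega Y\mid X]=f^\circ(X)$ and $E[\|\omega Y\|^2\mid X]\le4$. The bias–variance decomposition bounds the in-sample risk by $4c_{k+1}$. Now apply (6). ∎

If $f$ is a sum of components with values in orthogonal subspaces of $H_m$, we may estimate each by a rule with values in its own subspace. The total cost is at most the sum of the costs. Two rules will recur.

- The *zero rule* has cost at most the largest squared norm of the component.
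- Suppose that the component is constant on a cell $S$ of positive probability, and let $\Pi$ project onto its subspace. The *cell rule* $T(x)y=1_S(x)1_S\,\Pi y/P(S)$ is unbiased on $S$ and contributes at most $1/k$ to the cost.

### A.3. Proof of Theorem 3.1(b)

The model has three components. One is overfitted, another reveals the same coefficients, and a constant component converts the overfit into loss. Constant shifts of this kind appear in scalar counterexamples such as Chatterjee's (2014). The idea of letting function values reveal the function goes back to Bartlett, Long and Williamson (1996).

**(I) Construction.** Write $w=\psi$, and let $(\gamma,\rho)$ attain the maximum in (3). Put $V_0=nw^2/\gamma^2$ and $\kappa=\gamma/\rho\le1$. Then
$$
1\le V_0\le n,\qquad V_0\le m\rho^{-p},\qquad\kappa^2V_0\le\gamma^{-2p}.
$$
Let
$$
m'=\lfloor m/3\rfloor,\qquad J=\min\{m',\lceil V_0\rceil\},\qquad B=\lceil V_0/J\rceil,\qquad V=JB.
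$$
Since $m'\ge m/5$,
$$
V_0\le V\le3V_0,\qquad B\le6\rho^{-p},\qquad\kappa^2V\le3\gamma^{-2p}.\tag{7}
$$

Partition $[0,1]^d$ into $V$ cells of equal volume, and identify $x$ with its cell. Coefficients are indexed by the $V$ pairs $v=(j,b)\in[J]\times[B]$. We need two combinatorial objects.

First, there is an orthogonal $V\times V$ matrix $O$ all of whose submatrices satisfy
$$
\|O_{S,S'}\|_{\mathrm{op}}^2\le C(|S|+|S'|)(\log n)/V.\tag{8}
$$
Indeed, for a Haar-distributed $O$ and Euclidean unit vectors $y,z$, we have $\Pr(|y^\top Oz|>t)\le2e^{-Vt^2/2}$. A union bound over supports and over $1/4$-nets, of joint size at most $9^{|S|+|S'|}$, proves (8).

Second, put $\ell=\lceil24B\log(3n)\rceil$. There are maps $\sigma_j:[V]\to[B]$ such that the sets $\Gamma(x)=\{(j,\sigma_j(x)):j\in[J]\}$ satisfy
$$
\sum_{x\in S}|\Gamma(x)\cap S'|\ge\frac{|S||S'|}{2B}\qquad\text{whenever }|S|,|S'|\ge\ell.\tag{9}
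$$
To see this, choose all $\sigma_j(x)$ independently and uniformly. For $|S|=|S'|=\ell$, Chernoff's inequality bounds the failure probability by $e^{-\ell^2/(8B)}$. There are at most $(3n)^{2\ell}$ such pairs, so the union bound is less than one. Larger sets follow by averaging.

Let $e_{-1},e_0,e_1,\dots,e_J$ be normalized indicators of disjoint sets of grid points. The first two sets have size $m'$, and the others have size $\lfloor m'/J\rfloor$. With $\eta=(\log n)^{-3-3s}$, define
$$
F_1\theta(x)=\eta\gamma(O\theta)_x\,e_0,\qquad F_2\theta(x)=\frac{\eta\rho}{\sqrt J}\sum_{j=1}^J\theta_{j,\sigma_j(x)}e_j .
$$
The model is
$$
\mathcal F=\bigl\{\eta\sqrt w\,\lambda e_{-1}+F_1\theta+F_2\theta:\ |\theta|_\infty\le\lambda\le1,\ |O\theta|_\infty\le1\bigr\}.
$$
It is convex and compact. For large $n$, its values are bounded by $\eta\sqrt{10}\le1$.

**(II) Verification of (M).** Fix $P$ and $k$. If $k>n^{4s+2}$, using the cell rule everywhere costs at most $V/k\le(3/n)k^{-2/(2+p)}$. We may thus assume $\log k\le C\log n$.

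Fix a component $F_i$, $i\in\{1,2\}$, and an integer $M\ge\ell$. Remove a heaviest cell repeatedly, as long as the remaining mass exceeds $1/k$ and that cell carries more than a fraction $1/M$ of it. At most $M\log k+1$ cells are removed. Use the cell rule on them.

Let $\mathcal X_0$ be the remaining set and $\mu=P(\mathcal X_0)$. If $\mu\le1/k$, use the zero rule there, at cost at most $1/k$.

Otherwise, $\nu=P(\cdot\mid\mathcal X_0)$ has atoms of size at most $1/M$. It is therefore a mixture of uniform distributions on sets of $M$ cells. Put $Q(v)=\nu\{x:v\in\Gamma(x)\}$, and call $v$ *rare* if $Q(v)<1/(2B)$. By (9), fewer than $\ell$ indices are rare.

Set $\tilde\theta_v=0$ for rare $v$. For the other $v=(j,b)$, set
$$
\tilde\theta_v(x,y)=\frac{\sqrt J}{\eta\rho\,\mu Q(v)}\,1\{x\in\mathcal X_0,\ v\in\Gamma(x)\}\,\langle y,e_j\rangle .
$$
For these indices, $E_P\tilde\theta_v(X,f(X))=\theta_v$.

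Let $(\phi_l)$ be an orthonormal basis of the subspace
$$
\{1_{\mathcal X_0}F_i\theta:\theta\in\mathbb R^V\text{ is supported on rare indices}\}\subset L^2(P;H_m),
$$
and let $\Pi_0$ be the projection onto it. The rule
$$
T(x)y=\sum_l\langle y,\phi_l(x)\rangle\phi_l+(I-\Pi_0)\,1_{\mathcal X_0}F_i\tilde\theta(x,y)\tag{10}
$$
is unbiased for $1_{\mathcal X_0}F_i\theta$. Its two terms are orthogonal, and the first contributes less than $\ell$ to $E_P\|T(X)\|_{\mathrm{op}}^2$. The second vanishes unless $x\in\mathcal X_0$, an event of probability $\mu$.

For $i=2$,
$$
\|1_{\mathcal X_0}F_2\tilde\theta\|_P^2=\frac{\mu\eta^2\rho^2}J\sum_vQ(v)\tilde\theta_v^2\le\frac{2B}\mu\|y\|^2 .
$$
The second term of (10) thus contributes at most $2B$. With $M=\ell$, the total cost for $F_2$ is at most $C\rho^{-p}(\log n)^2/k$.

For $i=1$, note that $\tilde\theta(x,y)$ has at most $J$ nonzero coordinates and that
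$$
|\tilde\theta|_2^2\le4B^2J\|y\|^2/(\eta\rho\mu)^2 .
$$
Applying (8) to each uniform distribution in the mixture $\nu$ gives
$$
\|1_{\mathcal X_0}F_1\tilde\theta\|_P^2\le C\mu\eta^2\gamma^2\frac{(M+J)\log n}{MV}|\tilde\theta|_2^2\le\frac{C\kappa^2}\mu\Bigl(B+\frac VM\Bigr)(\log n)\|y\|^2 .
$$
Choose $M=\max\{\ell,\lceil\kappa\sqrt V\rceil\}$. By (7), the total cost for $F_1$ is at most $C\gamma^{-p}(\log n)^2/k$.

For the constant component, the rule $T(x)y=\langle y,e_{-1}\rangle e_{-1}$ costs $1/k$.

The three components have norms at most $\eta\alpha$, with $\alpha=\rho,\gamma,\sqrt w$ respectively. Using the zero rule when it is cheaper, each costs at most
$$
\min\Bigl\{\eta^2\alpha^2,\ \frac{C\alpha^{-p}(\log n)^2}k\Bigr\}\le\Bigl(\frac{C\eta^p(\log n)^2}k\Bigr)^{2/(2+p)}.
$$
Since $\eta^p(\log n)^2\to0$, Lemma A.4 gives (M) with $A=1$ for $n\ge n_0(s)$.

**(III) The risk of least squares.** Let $X$ be uniform, $f^\circ=0$ and $\xi=Ze_0$. Put
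$$
y_x=\frac1n\sum_{i:X_i=x}Z_i,\qquad z=O^\top y,\qquad\Lambda=(\log n)^2 .
$$
Least squares maximizes
$$
W(\lambda,\theta)=2\eta\gamma\,z^\top\theta-\|f\|_n^2,
$$
and $\|f\|_n^2\le3\eta^2w$ throughout $\mathcal F$.

Because $V\le3n$, Chernoff's inequality shows that every cell contains at most $(n/V)\log n$ observations with probability tending to one. Given such a design, all coordinates of $y$ and $z$ are Gaussian with variance at most $(\log n)/(nV)$.

For every design, $E|y|_2^2=1/n$ and $E|y|_2^4\le3/n^2$. The Paley–Zygmund inequality gives $|y|_2^2\ge1/(2n)$ with probability at least $1/12$. Hence, for large $n$, with probability at least $1/13$,
$$
|y|_\infty\vee|z|_\infty\le\Lambda/\sqrt{nV},\qquad|z|_2^2\ge1/(2n).
$$

On this event, $\lambda=1$ and $\theta=\sqrt{nV}z/\Lambda$ are admissible. Since $w\le\gamma\sqrt{V/n}\le\sqrt3\,w$,
$$
\max W\ge\frac{\eta w}\Lambda-3\eta^2w\ge\frac{\eta w}{2\Lambda}.
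$$
On the other hand,
$$
W(\lambda,\theta)\le2\eta\gamma\lambda V|z|_\infty\le2\sqrt3\,\eta w\Lambda\lambda .
$$
Every maximizer therefore has $\lambda\ge1/(7\Lambda^2)$. It follows that $\|\hat f_n(x)\|^2\ge\eta^2w/(49\Lambda^4)$ for every $x$, which proves both lower bounds. ∎

### A.4. Proofs of Theorems 3.2 and 3.3

Let $p=1/s$ for Theorem 3.2 and $p=3/a-1$ for Theorem 3.3. In both cases the asserted rate is $n^{-1/(1+2p)}$.

**(I) Upper bounds.** Inequality (5) also holds for $m=\infty$. Condition on $(X_i,\zeta_i)_i$, and choose $f_\varepsilon$ for which $f_\varepsilon-f^\circ$ comes arbitrarily close to attaining the supremum. Put $\alpha_i=\|E[\varepsilon_if_\varepsilon(X_i)]\|\le1$ and $z_i=\|\zeta_i\|/(2K)$. Up to an arbitrarily small error, $n$ times the conditional expectation of the supremum is at most
$$
8K\sum_iz_i\alpha_i-\mathcal E .
$$

Let $0<\delta\le1$. Considering whether $\alpha\le\delta e^z$ shows that
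$$
z\alpha\le\delta ze^z+\alpha\log_+(\alpha/\delta).
$$
By Lemma A.1,
$$
\sum_i\alpha_i\log_+(\alpha_i/\delta)=\int_\delta^1|J_\gamma|\log(e\gamma/\delta)\,d\gamma\le C\delta^{-p}\sqrt{\mathcal E}.
$$
Also, (T) gives $E[z_ie^{z_i}]\le Ee^{2z_i}\le4$. Maximizing over $\mathcal E\ge0$, we obtain
$$
E\|\hat f_n-f^\circ\|_n^2\le C(\delta+\delta^{-2p}/n).
$$
The choice $\delta=n^{-1/(1+2p)}$ proves both parts (a).

**(II) The two models.** For $l\ge1$, let $V_l=2^l$ and $w_l=V_l^{-1/(1+2p)}$. Choose consecutive intervals $I_l\subset[0,1]$ of length $c\sqrt{w_l}$. Let $(u_{l,i})_{i\ge0}$ be the orthonormal sine system on the first half of $I_l$. Divide the second half into $V_l$ equal intervals, and let $(e_{l,v,i})_{i\ge0}$ be the sine system on the $v$th. Extend all these functions by zero.

The parameters are $\theta_{l,v}\in[-1,1]$, $v\in[V_l]$. For Theorem 3.2, let $v_l(x)$ index the dyadic interval of length $2^{-l}$ that contains the first coordinate of $x$, and define
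$$
f_\theta(x)=\eta\sum_l\Bigl\{w_l\theta_{l,v_l(x)}u_{l,0}+\sqrt{\frac{w_l}{V_l}}\sum_v\theta_{l,v}e_{l,v,0}\Bigr\}.\tag{11}
$$
For Theorem 3.3, partition $[0,1]^d$ into countably many nonempty measurable cells, and identify $x$ with its cell number in $\{1,2,\dots\}$. With the convention $\theta_{l,x}=0$ for $x>V_l$, define
$$
f_\theta(x)=\eta\sum_l\Bigl\{w_l\theta_{l,x}(u_{l,0}+u_{l,x})+\sqrt{\frac{w_l}{V_l}}\sum_v\theta_{l,v}e_{l,v,x}\Bigr\}.\tag{12}
$$
The $l$th summand is supported on $I_l$ and bounded by $C\eta w_l^{1/4}$. For a small constant $\eta\le1$, both families are convex models of continuous curves.

**(III) Model (11) satisfies (M).** The $e$-components do not depend on $x$. Projecting $y$ onto their closed span is an unbiased rule of cost $1/k$.

For the $u_{l,0}$-component, put $M=w_l^{-p}$. Use the cell rule on the at most $M$ dyadic cells of level $l$ whose mass exceeds $1/M$. On every other cell $v$, use the value $\sqrt{w_lV_l}\,\langle y,e_{l,v,0}\rangle u_{l,0}$, whatever the observed predictor is. This is unbiased, and its squared operator norm is at most $w_lV_l/M=M$.

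Using the zero rule at level $l$ when it is cheaper, the total cost is at most
$$
\frac1k+\sum_l\min\{w_l^2,\ 2w_l^{-p}/k\}\le Ck^{-2/(2+p)}.
$$
Lemma A.4 gives (M).

**(IV) Model (12) satisfies (G).** Since $\xi$ is independent of $X$, the variances of $\langle\xi,\phi\rangle$ do not depend on $X$. They sum to at most one over any orthonormal family.

Estimate the coefficient $\eta\sqrt{w_l/V_l}\,\theta_{l,v}$ by $k^{-1}\sum_i\langle Y_i,e_{l,v,X_i}\rangle$. The resulting risk for all $e$-components together is at most $1/k$.

For the $u$-components, append the test point to the design. By exchangeability, the risk is $(k+1)^{-1}$ times the expected sum of the $k+1$ leave-one-out errors. Condition on these $k+1$ points.

Suppose that a cell $x$ occurs $n_x\ge2$ times. Estimate $\eta w_l\theta_{l,x}$ by averaging $\langle Y_i,u_{l,x}\rangle$ over its other occurrences. Since $2n_x/(n_x-1)\le4$, the expected errors from all such cells and all levels sum to at most 4.

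Let $S$ be the set of cells that occur once. Put $N=|S|$ and $M_l=w_l^{-2/a}>1$, so that $w_lV_l=M_l^{3-a}$. For $x\in S$ with $x\le V_l$, estimate $\eta w_l\theta_{l,x}$ by zero if $M_l\ge N$. Otherwise use the unbiased estimate
$$
\frac{\sqrt{w_lV_l}}{N-1}\sum_{i:X_i\in S\setminus\{x\}}\langle Y_i,e_{l,x,X_i}\rangle .
$$
The directions $e_{l,x,x'}$ are orthonormal. The expected errors over $S$ therefore sum to at most
$$
\sum_{l:M_l<N}\frac{2M_l^{3-a}}{(N-1)^2}+\sum_{l:M_l\ge N}2NM_l^{-a}\le C(k+1)^{1-a}.
$$
This proves (G).

**(V) The risk of least squares.** Choose $l$ with $n\le V_l<2n$, and take $f^\circ=0$ and $\xi=Zu_{l,0}$. Let $X$ be uniform on $[0,1]^d$ in (11), and uniform on the first $V_l$ cells in (12).

The criterion separates over the parameters. If cell $v$ contains exactly one observation, with Gaussian coefficient $Z$, then $\hat\theta_{l,v}$ is the truncation to $[-1,1]$ of
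$$
\frac{Z}{\eta(bw_l+n/V_l)},
$$
where $b=1$ in (11) and $b=2$ in (12). Hence $|\hat\theta_{l,v}|\ge\min\{1,|Z|/3\}$.

The expected number of such cells is $n(1-1/V_l)^{n-1}\ge V_l/(2e)$. For every $x$,
$$
\|\hat f_n(x)\|^2\ge\frac{\eta^2w_l}{V_l}\sum_v\hat\theta_{l,v}^2 .
$$
The right-hand side has expectation at least $cw_l\ge cn^{-1/(1+2p)}$. This proves both parts (b). ∎

### A.5. Proof of Lemma A.1

We average out most of the signs, which nearly removes the effect of one sign on the other points. We then choose an error distribution that hides the remaining effect, and apply Assouad's coordinatewise testing argument. The averaging step is a form of random restriction in Boolean Fourier analysis (O'Donnell, 2014).

**(I) Preparation.** For $S\subset[N]$, write $\varepsilon_S=\prod_{i\in S}\varepsilon_i$ and $c_{S,j}=E[\varepsilon_Sf_\varepsilon(x_j)]$. Put $J=J_\gamma$, which we may assume is nonempty. Parseval's identity gives
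$$
\mathcal E=\sum_j\sum_{S\ne\emptyset}\|c_{S,j}\|^2\ge|J|\gamma^2.\tag{13}
$$
A uniformly chosen $M$-element subset $I$ of $J$ contains any given $b$ indices with probability at most $(M/|J|)^b$.

In both experiments below, $\tau$ is uniform on $\{\pm1\}^I$. Each subject receives an independent uniform index $j\in I$ and the predictor $X=x_j$.

**(II) Under (M).** Since $J_\gamma\subset J_{\gamma/2}$, we may assume $\gamma\le1/2$. Choose an integer $k$ with
$$
\gamma^{-2}\le k\le C\gamma^{-2-p},\qquad R_k<\gamma^2/16,
$$
and put $M=\lceil4k\gamma^2\rceil\le5k\gamma^2$. It suffices to prove $|J|^2<32kM\mathcal E$. Suppose the contrary. Then (13) gives $|J|\ge M$.

Let $f^\tau$ be the mean of $f_\varepsilon$ when the signs are independent, with mean $\tau_i\gamma/\|c_{\{i\},i}\|$ for $i\in I$ and mean zero otherwise. Convexity gives $f^\tau\in\mathcal F$. For $j\in I$,
$$
f^\tau(x_j)=c_{\emptyset,j}+\gamma\tau_je_j+r_j(\tau),
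$$
where $e_j=c_{\{j\},j}/\|c_{\{j\},j}\|$ and
$$
E_\tau\|r_j\|^2\le\sum_{S\subset I,\ S\not\subset\{j\}}\|c_{S,j}\|^2 .
$$
Each term in this sum requires at least two distinct indices to lie in $I$. We can therefore fix $I$ so that
$$
\frac1M\sum_{j\in I}E_\tau\|r_j\|^2\le\frac{M\mathcal E}{|J|^2}\le\frac1{32k}.\tag{14}
$$

Given $\tau$ and $j$, draw independent Bernoulli variables $\beta,\beta'$ with means $2\gamma^2$ and $q=\min\{1,2\|r_j\|^2\}$. Set
$$
Y=c_{\emptyset,j}+\frac{\beta\tau_j}{2\gamma}e_j+\frac{\beta'}q\,r_j(\tau),
$$
with the last term equal to zero if $q=0$. The mean of $Y$ is $f^\tau(x_j)$, and each random term has variance at most $1/2$. This distribution is thus allowed in the definition of $R_k$.

For any estimator $\tilde f$, let $\hat\tau_j$ be the sign of $\langle\tilde f(x_j)-c_{\emptyset,j},e_j\rangle$. Suppose first that all $\beta'$-terms are deleted from the data. The data then depend on $\tau_j$ only through subjects with index $j$ and $\beta=1$. There is no such subject with probability at least $1-2k\gamma^2/M\ge1/2$. Thus $\Pr(\hat\tau_j\ne\tau_j)\ge1/4$.

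By (14), the deletion changes the data with probability at most $1/16$. In the actual experiment, therefore, $\Pr(\hat\tau_j\ne\tau_j)\ge3/16$. Finally,
$$
\gamma^21\{\hat\tau_j\ne\tau_j\}\le2\|\tilde f(x_j)-f^\tau(x_j)\|^2+2\|r_j\|^2 .
$$
Averaging and using $k\gamma^2\ge1$ gives $3\gamma^2/16\le2R_k+\gamma^2/16$. This contradicts the choice of $k$.

**(III) Under (G).** Choose an integer $k$ with
$$
\gamma^{-2}\le k\le C\gamma^{-2/a},\qquad R_k^G<\gamma^2/4,
$$
and put $M=2k$. It suffices to prove $|J|^2<12M^3\mathcal E$. Suppose the contrary. Then (13) gives $|J|\ge M^2$.

Let $f^\tau=E[f_\varepsilon\mid\varepsilon_I=\tau]\in\mathcal F$, so that $f^\tau(x_j)=\sum_{S\subset I}\tau_Sc_{S,j}$. With independent standard normal variables $g_{S,j}$, define
$$
\xi=\sum_{j\in I}\ \sum_{S\subset I,\ S\not\subset\{j\}}\bigl(12M^{|S\setminus\{j\}|}\bigr)^{1/2}g_{S,j}\,c_{S,j}.
$$
This error is Gaussian and independent of $X$.

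Average $E\|\xi\|^2$ over $I$. A term $\|c_{S,j}\|^2$ with $|S\setminus\{j\}|=b\ge1$ receives weight at most
$$
12M^b(M/|J|)^{b+1}\le12M^3/|J|^2 .
$$
We can thus fix $I$ with $E\|\xi\|^2\le1$.

For $i\ne j$, flipping $\tau_i$ changes the mean at $x_j$ by $-2\sum_{S\subset I,\,S\ni i}\tau_Sc_{S,j}$. This change can be produced by shifting the variables $g_{S,j}$. By data processing, the Kullback–Leibler divergence for one such observation is at most
$$
\frac16\sum_{S\subset I,\ S\ni i}M^{-|S\setminus\{j\}|}=\frac{(1+1/M)^{M-2}}{3M}<\frac1M .
$$

Index $i$ is absent from the $k$ observations with probability at least $1/2$. Given any such sequence of indices, Pinsker's inequality bounds the total variation distance between the two data distributions by $1/2$.

Let $d_i(\tau)$ be half the difference between the two means at $x_i$. By Parseval's identity, $E_\tau\|d_i\|^2\ge\|c_{\{i\},i}\|^2\ge\gamma^2$. For any estimate, the two squared errors sum to at least $2\|d_i\|^2$. Integrating against the minimum of the two densities gives a conditional two-point Bayes risk of at least $\|d_i\|^2/2$. Averaging over $\tau$, the indices and $i$ yields $R_k^G\ge\gamma^2/4$, a contradiction. ∎

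### A.6. Solution of equation (3)

For a trial value $w\in(0,1)$, write $\gamma=w^g$ and $\rho=w^h$, where $1/2\le h\le g\le1$. Take logarithms, and write the minimum in (3) as a minimum over convex combinations. The bilinear minimax theorem shows that the right-hand side, divided by $w^2$, equals
$$
\min_{0\le\lambda\le1}m^\lambda w^{-e(\lambda)}.
$$
Here $e=\max\{e_1,e_2,e_3\}$, and the vertices $(g,h)=(1/2,1/2),(1,1/2),(1,1)$ give
$$
e_1=1+p-\frac{\lambda p}2,\qquad e_2=1+2p-\lambda\Bigl(1+\frac{3p}2\Bigr),\qquad e_3=2p-\lambda p .
$$
Since $e\ge1$, equation (3) has the unique solution
$$
\psi=\min_{0\le\lambda\le1}(m^\lambda/n)^{1/e(\lambda)}\ge1/n .
$$

The expression being minimized is monotone on each linear piece of $e$. It is therefore enough to examine $\lambda=0$, $\lambda=1$ and the breakpoints. We have
$$
e_2\ge e_1\iff\lambda\le\frac1{s+1},\qquad e_2\ge e_3\iff\lambda\le\frac{2s}{2s+1},\qquad e_3\ge e_1\iff\lambda\le2-2s .
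$$
The interior breakpoints are consequently

- $1/(s+1)$ if $s\ge1/\sqrt2$;
- $2s/(2s+1)$ and $2-2s$ if $1/2<s<1/\sqrt2$;
- $2s/(2s+1)$ if $s\le1/2$.

Substitution gives the table in Section 3. ∎
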